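\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cnt}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\trace}{\operatorname{Tr}}

\title{Online Learning of Quantum Correlations\\
Takes More Than Quasi-Polynomially Many Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $k$ separated devices share an unknown state of unknown dimension.
Each device has $m$ settings and displays a $q$-bit outcome, and we wish to
predict, one after another, the acceptance probabilities of tests on these
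devices. If the state is classical, then $O(s/\varepsilon^2)$ mistakes
suffice for accuracy $\varepsilon$, where $s=kmq$ is the size of the
experiment. We show that quantum correlations obey no such bound, polynomial
or quasi-polynomial: every learner can be forced to make
$\exp(\exp(\Omega(\log^{1/3}s)))$ mistakes. The reason is that $N$ arbitrary
bits can be stored in an experiment of size $2^{O((\log\log N)^3)}$, so that
any one of them is recovered with certainty as a parity of outcome bits. We
also show that the number of mistakes is superpolynomial with only two
settings per device. For any fixed number of devices and outcomes of
polylogarithmic length, quantum correlations are as hard to learn, up to
logarithmic factors, as arbitrary signalling ones. As an application, we
determine which patterns of classical communication of the settings can
reproduce all quantum correlations. The proofs are elementary, and the states
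are finite-dimensional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{Bell experiment} is the standard way to study a physical system whose
inner workings we do not know. The system is divided among $k$ separated
devices. Each device has a dial with $m$ settings and displays an outcome of
$q$ bits. All that we can observe is the joint distribution of the outcomes
for each choice of settings. This family of distributions is called the
\emph{behaviour} of the system (see \citet{BCPSW} for a survey).

How much data does it take to predict a behaviour? \citet{ACHKN}, extending
the PAC-learning theorem of \citet{Aar07}, gave a strong answer when the
system consists of $n$ qubits. An online learner can predict the acceptance
probabilities of any sequence of known two-outcome measurements, and err by
more than $\varepsilon$ only $O(n/\varepsilon^2)$ times. In this sense,
$n$~qubits are no harder to learn than $n$ random bits.

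That bound depends on the number of qubits, and a Bell experiment provides no
upper bound on this number. Classically, the lack of such a bound costs
nothing. However large the hidden state is, it matters only through the table
that lists an outcome for each device and each setting. The table has
\[
s:=kmq
\]
bits, and we call $s$ the \emph{size} of the experiment. Classical behaviours
can therefore be learned with $O(s/\varepsilon^2)$ mistakes. The cost of
learning is governed by the dials and displays, whatever lies behind them.

The absence of signalling does not by itself give such a bound. Take $k$
devices with two settings each, whose one-bit outcomes are uniformly random
subject to their parity being a prescribed function of the settings. They do
not signal, yet they store $2^k$ bits. \citet{VW} used such ``superstrong''
random access codes to show that learning is much harder in certain
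post-quantum theories than in quantum mechanics. On the other hand, for two
devices with one-bit outcomes, the quantum correlation matrices lie within a
constant multiple of the classical set \citep{Tsi}.

So it is natural to ask whether the learning theorem has a dimension-free
form. Can quantum behaviours be learned with a number of mistakes polynomial
in the size of the experiment? We show that they cannot, by a wide margin.

A \emph{test} chooses a setting for each device and then accepts or rejects
according to the outcomes. We say that a class of behaviours \emph{stores $N$
bits} if there are $N$ fixed tests such that, for every $f\in\{0,1\}^N$, some
behaviour in the class passes the $j$th test with probability exactly $f_j$,
for all $j$.

\begin{theorem}
\label{thm:main}
There is a constant $\gamma>0$ such that, for all sufficiently large $s$, the
quantum behaviours of some experiment of size at most $s$ store
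\[
N\;\ge\;2^{\,2^{\gamma(\log s)^{1/3}}}
\]
bits. Hence, for every $\varepsilon<1/2$, every online learner makes at least
$N/2$ mistakes in expectation on one of these behaviours. This holds even if
the feedback is exact, and the learner knows in advance the sequence of tests
and the measurements performed by the devices.
\end{theorem}

The bound exceeds $2^{(\log s)^C}$ for every constant $C$. Read in the other
direction, the theorem stores $N$ bits in an experiment of size
$2^{O((\log\log N)^3)}$, where a classical experiment needs size $N$. Thus,
when cost is measured by the size of the experiment, quantum mechanics itself
admits nearly superstrong random access codes.

Our second theorem concerns experiments with few devices or few settings.

\begin{theorem}
\label{thm:few}
\leavevmode
\begin{enumerate}
\item[(i)] For all $k,c,q\ge1$, the quantum behaviours of $k$ devices with
$m=2^c$ settings and $q$-bit outcomes store $m^k\lfloor q/(c+1)^k\rfloor$
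bits.
\item[(ii)] The quantum behaviours of $n$ devices with two settings and
$n$-bit outcomes store $n^{(1-o(1))\log n/\log\log n}$ bits.
\end{enumerate}
\end{theorem}

Part (i) is nearly tight. Arbitrary behaviours, including signalling ones,
can be learned with $O(kqm^k/\varepsilon^2)$ mistakes. So for fixed $k$, fixed
$\varepsilon<1/2$, and $q\ge(c+1)^k$, the optimal mistake bound for quantum
behaviours is $qm^k$ up to a factor polylogarithmic in $m$. The promise that
the devices are quantum is of almost no use to the learner, while the promise
that they are classical reduces $m^k$ to $m$.

Theorem~\ref{thm:main} may leave room for improvement. It stops short of
$2^{s^{\Omega(1)}}$, and the only general upper bound we know is $2^{O(s)}$.
Neither theorem conflicts with \citet{ACHKN} or with the random access code
bound of \citet{Nayak}, since our states have at least $N$ qubits. What the
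theorems show is that a very small classical interface can give random access
to all the information in these qubits.

The construction has an application outside learning. Suppose we try to
simulate a behaviour using shared randomness, and let each device see the
settings of some of the other devices. We call the specification of who sees
what a \emph{pattern}. \citet{JLM} studied which patterns can reproduce all
quantum behaviours and found a necessary condition; see also \citet{CCA}. Call
a pattern \emph{ordered} if the devices can be listed so that each sees the
settings of all earlier ones. It is well known that an ordered pattern
reproduces every no-signalling behaviour. No other pattern suffices, even for
quantum behaviours.

\begin{corollary}
\label{cor:patterns}
For every $k\ge2$ there is a quantum behaviour of $k$ devices that is not a
mixture of deterministic strategies with non-ordered patterns. In particular,
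a pattern reproduces all quantum behaviours if and only if it reproduces all
no-signalling behaviours.
\end{corollary}

We prove both theorems by studying sequences of tests. We introduce certain
sums over such a sequence, indexed by rooted trees. When a tree satisfies a
separation condition, one device can keep track of its sum by a finite group
action. We show that if the sums kept by all the devices determine the parity
of the number of occurrences of each test, then the devices can store an
arbitrary bit for each test. The main step then replaces one device by
several, each of which sees only two thirds as much. This step merely doubles
the size of the trees, so it can be repeated until the settings are very
short.

Several of the ingredients have precedents. Tree sums are discrete iterated
integrals in the spirit of \citet{Fox} and \citet{Chen}. The passage from a
group to a perfect strategy through the regular representation follows work on
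linear system games \citep{CLS} and multiplayer XOR games \citep{BH}.
Assigning each term of an expansion to a party that can evaluate it is
familiar from simultaneous-message protocols \citep{BGKL}, and the recursive
replacement of one party by several from secure computation \citep{HM}.

Among earlier results on nonlocal games, the closest is due to \citet{SZ}.
They show that certain linear systems have operator solutions, possibly of
infinite dimension, for every right-hand side. \citet{FYZ} show that
consistency along axis-parallel lines does not force entangled provers to
follow a global polynomial. Both works concern two players, for whom the
number of mistakes is at most quadratic in $s$ by
Lemma~\ref{lem:upper} below. Device-independent learning in the PAC model is
the subject of a recent preprint \citep{DIPAC}. Another \citep{PSM} gives
classical private simultaneous message protocols of size $2^{O(\log^2n)}$ for
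all functions of $n$ bits. Those parameters resemble ours, but in that model
the referee may know the function. Our tests do not depend on the stored bits,
and with this restriction no classical compression is possible. We do not use
these results.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} describes the learning model. In
Section~\ref{sec:trees} we define tree sums and explain how they yield quantum
states. Section~\ref{sec:shrink} gives the recursive construction and derives
Theorem~\ref{thm:main}, and Section~\ref{sec:few} derives
Theorem~\ref{thm:few}. The remaining proofs, including that of
Corollary~\ref{cor:patterns}, are in the appendices.

\section{Preliminaries and definitions}
\label{sec:prelim}

Logarithms are to base $2$, and $\one_S$ is the indicator function of a set
$S$. A \emph{behaviour} assigns to each tuple of settings $v\in[m]^k$ a
distribution $p(\cdot\,|\,v)$ on tuples of outcomes $a\in(\{0,1\}^q)^k$. It is
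\emph{classical} if it is a mixture of behaviours in which each $a_i$ is a
function of $v_i$. It is \emph{quantum} if
\[
p(a\,|\,v)=\langle\psi|\,\Pi_{1,v_1}^{a_1}\otimes\dots\otimes
\Pi_{k,v_k}^{a_k}\,|\psi\rangle ,
\]
where $\psi$ is a unit vector in a tensor product of $k$ finite-dimensional
Hilbert spaces, and each family $(\Pi_{i,v_i}^{a_i})_{a_i}$ is a projective
measurement on the $i$th space. A \emph{test} is a pair $(v,E)$, where $E$
maps tuples of outcomes to $[0,1]$. Its acceptance probability is
$p(v,E):=\sum_a p(a\,|\,v)E(a)$.

\paragraph{Online mistake bounds.}
A behaviour $p$ from a known class is fixed and hidden. In round $t$ the
learner sees a test, predicts its acceptance probability, and then receives a
number $b_t\in[0,1]$ within $\varepsilon/3$ of that probability. The round is
a \emph{mistake} if the prediction is off by more than $\varepsilon$.

\paragraph{Regret.}
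In the non-realizable model the numbers $b_t\in[0,1]$ are arbitrary, and a
prediction $y_t$ incurs loss $|y_t-b_t|$. The \emph{regret} is the learner's
total loss minus the least total loss of a behaviour in the class.

\medskip
The following two facts are routine (proofs in Appendix~\ref{app:aux}).

\begin{lemma}
\label{lem:upper}
Classical behaviours can be learned with $O(kmq/\varepsilon^2)$ mistakes, and
arbitrary behaviours with $O(kqm^k/\varepsilon^2)$ mistakes.
\end{lemma}

\begin{lemma}
\label{lem:lower}
Suppose a class of behaviours stores $N$ bits, and let $\varepsilon<1/2$. When
the $N$ tests are presented in a fixed order with exact feedback, every
learner makes at least $N/2$ mistakes in expectation on some behaviour in the
class. Moreover, for $T\ge N$, every learner has expected regret at least
$\sqrt{NT}/4$ on some sequence of $T$ rounds.
\end{lemma}

It therefore suffices to construct quantum behaviours that store many bits.

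\section{Storing bits using tree sums}
\label{sec:trees}

Let $X$ be a finite set that indexes the bits to be stored. To read bit $x$,
we give device $i$ the setting $\pi_i(x)$, for a fixed map $\pi_i$ on $X$ that
we call the \emph{view} of the device.

\subsection{Tree sums}

Let $w=(x^1,\dots,x^T)$ be a word over $X$. For $S\subseteq X$, put
\[
\chi_S(t):=(-1)^{|\{j\le t\,:\,x^j\in S\}|},\qquad
\delta_S(t):=\chi_S(t)-\chi_S(t-1).
\]
Note that $\chi_S(0)=1$, and that $\delta_S(t)=0$ unless $x^t\in S$.

\begin{definition}
A \emph{tree} $\T$ is a finite rooted tree in which every vertex $u$ carries
two sets $M_u\subseteq S_u\subseteq X$, its \emph{marked set} and its
\emph{support}. Given a word $w$, define
\begin{equation}
\label{eq:rec}
h_u(t):=\sum_{j=1}^{t}\one_{M_u}(x^j)\,\delta_{S_u}(j)
\prod_{u'\text{ child of }u}h_{u'}(j-1).
\end{equation}
The \emph{value} of $\T$ is the integer-valued function on words given by
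$\val_\T(w):=h_{\mathrm{root}}(T)$.
\end{definition}

The simplest example is the \emph{counting tree} $\Cnt_x$. It has one vertex,
with marked set $\{x\}$ and support $X$, and
\begin{equation}
\label{eq:count}
\val_{\Cnt_x}(w)=2\sum_{t\,:\,x^t=x}(-1)^t .
\end{equation}
We say that $\T$ is a \emph{combination} of certain trees if $\val_\T$ is a
finite rational linear combination of their values, as a function on all
words. There are two rules for producing combinations.

\begin{lemma}
\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Linearity.)} Consider trees with the same shape and the
same supports. Associate with each the function
$(x_u)_u\mapsto\prod_u\one_{M_u}(x_u)$ on $\prod_uS_u$. Every linear relation
among these functions also holds among the values of the trees.
\item[(b)] \emph{(Cutting.)} Let $u$ be a vertex of $\T$, and let
$C\subseteq S_u\setminus M_u$. Obtain $\T'$ from $\T$ by replacing $S_u$ with
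$S_u\setminus C$. Obtain $\T''$ from $\T'$ by giving $u$ a new child, a leaf
whose marked set and support both equal $C$. Then
$\val_\T=\val_{\T'}+\val_{\T''}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:rec} gives
\begin{equation}
\label{eq:unrolled}
\val_\T(w)=\sum_{(t_u)}\ \prod_u\one_{M_u}(x^{t_u})\,\delta_{S_u}(t_u),
\end{equation}
where the sum is over all assignments of times $t_u\in[T]$ in which each child
has a strictly smaller time than its parent. A summand vanishes unless
$x^{t_u}\in S_u$ for all $u$, which proves (a).

For (b), we have $\chi_{S_u}=\chi_{S_u\setminus C}\,\chi_C$. If $x^t\in M_u$,
then $\chi_C(t)=\chi_C(t-1)$, so
\[
\delta_{S_u}(t)=\delta_{S_u\setminus C}(t)\,\chi_C(t-1)
=\delta_{S_u\setminus C}(t)\Bigl(1+\sum_{j<t}\one_C(x^j)\,\delta_C(j)\Bigr).
\]
Substituting this in \eqref{eq:unrolled} proves (b).
\end{proof}

\subsection{From local trees to quantum states}

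A view $\pi$ \emph{separates} two sets $A,B\subseteq X$ if
$\pi(A)\cap\pi(B)=\emptyset$.

\begin{definition}
A tree is \emph{$\pi$-local} if
\begin{enumerate}
\item[(V)] for every vertex $u$, the view $\pi$ separates $M_u$ from
$S_u\setminus M_u$, and
\item[(E)] for every edge $uu'$, the view $\pi$ separates $M_u$ from $M_{u'}$.
\end{enumerate}
\end{definition}

Think of the numbers $h_u$ as registers. By (V), a device can tell from its
setting which registers to update. By (E), the registers it reads under one
setting are disjoint from those it writes. Consequently the updates made under
one setting commute, and they can be measured together. This leads to the
following theorem (proof in Appendix~\ref{app:states}).

\begin{theorem}
\label{thm:states}
Let $\pi_1,\dots,\pi_k:X\to[m]$ be views, and let $\V$ be an $\F_2$-vector
space of functions $X\to\F_2$. Call a tree \emph{admissible} if it is
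$\pi_i$-local for some $i$, and $\one_{S_u}\in\V$ for all its vertices $u$.
Suppose that every counting tree is a combination of admissible trees.

Then there are finite-dimensional projective measurements for $k$ devices with
$m$ settings and outcomes in $\V$, and a state $\psi_f$ for every
$f:X\to\F_2$, with the following property. When $\psi_f$ is measured with
settings $\pi_1(x),\dots,\pi_k(x)$, the outcomes $a_1,\dots,a_k\in\V$ satisfy
\[
a_1(x)+\dots+a_k(x)=f(x)
\]
with probability $1$. The measurements do not depend on $f$. In particular,
quantum behaviours with $q=\dim\V$ store $|X|$ bits.
\end{theorem}

\section{Shrinking the views}
\label{sec:shrink}

Let $X$ now be a vector space over $\F_2$. A tree has \emph{degree at most
$D$} if every $\one_{S_u}$ is a polynomial of degree at most $D$ over $\F_2$.
The degree will govern the length of the outcomes. A counting tree has degree
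$0$ and is local for the identity view, but that view has $|X|$ settings. The
next lemma shortens a view at a small cost in degree.

Let $\F$ be the field with $2^b$ elements. Consider an $\F_2$-linear view
$\pi:X\to\F^{c\times3}$, and write $y_0,y_1,y_2$ for the columns of $\pi(x)$.
For $\tau\in\F$, define the shorter view
\[
\pi_\tau(x):=(y_1+\tau y_0,\ y_2+\tau^2y_0)\in\F^{2c}.
\]

\begin{lemma}
\label{lem:shrink}
Let $\T$ be a $\pi$-local tree with at most $d$ vertices and degree at most
$D$, where $2d\le|\F|$. Then $\T$ is a combination of trees with at most $2d$
vertices and degree at most $D+12b$, each of which is $\pi_\tau$-local for
some $\tau\in\F$.
\end{lemma}

The proof is in Appendix~\ref{app:shrink}, and the idea is as follows. By
linearity, we may assume that each marked set is described by one point of a
small quotient space. The view $\pi_\tau$ can confuse this point only with the
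points of one flat through it, whose direction depends on $\tau$. We cut all
these flats, minus the point, out of the support. Any three directions are
independent, so no view confuses two of the punctured flats with each other.
Condition (V) then holds for every $\tau$, while each edge violates (E) for at
most one $\tau$. Some $\tau$ is left over.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an integer $L\ge2$. Let $|\F|=2^L$, $n:=\lfloor(3/2)^L\rfloor$, and
$X:=\F^n$. Then
\[
|X|=2^{nL}\ge2^{(3/2)^L}.
\]
We define $\F_2$-linear views in levels $j=0,\dots,L$, where the views at
level $j$ take values in $\F^{n_j}$. The only view at level $0$ is the
identity, so $n_0=n$. Given a view $\pi$ at level $j$, pad it with zeros and
arrange it as a matrix with $\lceil n_j/3\rceil$ rows and three columns. This
does not change which trees are local for it. The views $\pi_\tau$, for
$\tau\in\F$, belong to level $j+1$. Thus
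\[
n_{j+1}=2\lceil n_j/3\rceil,\qquad\text{and so}\qquad
n_{j+1}-4\le\tfrac23\,(n_j-4).
\]
It follows that $n_L-4\le(2/3)^L(n-4)<1$, that is, $n_L\le4$. We take one
device for each view at level $L$. There are $k=2^{L^2}$ devices, and
$m=2^{4L}$ settings suffice for each.

We claim that, for every $j\le L$, each counting tree is a combination of
trees with at most $2^j$ vertices and degree at most $12Lj$, each local for
some view at level $j$. This is clear for $j=0$. The inductive step is
Lemma~\ref{lem:shrink}, which applies because $2\cdot2^j\le|\F|$ when $j<L$.

Now apply Theorem~\ref{thm:states}, with $\V$ the space of polynomial
functions of degree at most $12L^2$ in the $nL$ bits of $x$. The outcomes have
length
\[
q=\dim\V\le(nL+1)^{12L^2}\le2^{24L^3}.
\]
We obtain an experiment of size $kmq\le2^{29L^3}$ whose quantum behaviours
store at least $2^{(3/2)^L}$ bits, using measurements that do not depend on
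the stored bits. Given $s$, choose $L:=\lfloor((\log s)/29)^{1/3}\rfloor$.
This yields the stated bound on $N$. The mistake bound follows by applying
Lemma~\ref{lem:lower} to the behaviours of the states $\psi_f$. \qed

\paragraph{Remark 1:}
The tests are explicit. The settings are linear functions of $x$, and the test
for $x$ computes a parity of outcome bits. Both can be found from $x$ in time
polynomial in $s$.

\section{Few devices or few settings}
\label{sec:few}

For Theorem~\ref{thm:few} we use the same two rules in a different way, and
all the trees are paths (proof in Appendix~\ref{app:path}).

\begin{lemma}
\label{lem:path}
Let $\beta_1,\dots,\beta_k:X\to\{0,1\}$ be views, and let $e\in\{0,1\}^k$.
Consider the one-vertex tree with support $X$ and marked set
$\{x:\beta_i(x)=e_i\text{ for all }i\}$. It is a combination of trees, each
$\beta_i$-local for some $i$, in which every $\one_{S_u}$ is a function of
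$(\beta_1,\dots,\beta_k)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:few}}

Let $X:=(\F_2^c)^k$, and write $x=(x_1,\dots,x_k)$. Let $\V$ be the span of
the monomials that contain at most one variable from each block $x_i$. Then
$\dim\V=(c+1)^k$. For $\ell\in X$, every $\F_2$-valued function of the $k$
bits $\beta_i(x):=\ell_i\cdot x_i$ is a multilinear polynomial in these bits,
and so lies in $\V$.

The indicator of a point of $X$ is a rational linear combination of the
characters $(-1)^{\ell\cdot x}$. Each character is a signed sum of the
indicators of the sets $\{x:\ell_i\cdot x_i=e_i\text{ for all }i\}$. By
linearity and Lemma~\ref{lem:path}, every counting tree is therefore a
combination of trees whose supports have indicators in $\V$, each of which is
local for a view of the form $x\mapsto\lambda\cdot x_i$.

Such a tree is also local for the finer view $x\mapsto x_i$. So by
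Theorem~\ref{thm:states}, $k$ devices with $m=2^c$ settings and
$(c+1)^k$-bit outcomes store $m^k$ bits. Running
$\lfloor q/(c+1)^k\rfloor$ independent copies with the same settings proves
(i).

Alternatively, take one device for each view $x\mapsto\lambda\cdot x_i$. Then
$k2^c$ devices with two settings and $(c+1)^k$-bit outcomes store $2^{ck}$
bits. For large $n$, put
\[
c:=\lfloor\log n-\log\log n\rfloor,\qquad
k:=\lfloor\log n/\log(c+1)\rfloor .
\]
Then $k2^c\le n$, $(c+1)^k\le n$, and $ck=(1-o(1))\log^2n/\log\log n$. This
proves (ii). \qed

\section{Open Problems}

The main question left open is whether quantum behaviours can store
$2^{s^{\Omega(1)}}$ bits in an experiment of size $s$. Our recursion loses at
every level, both in the number of devices and in the degree, and both losses
would have to be avoided. We also do not know whether the bound of
Theorem~\ref{thm:main} can be reached with two settings per device.

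Our constructions use long outcomes and very large states. Is there a
polynomial mistake bound when every device displays a single bit? Is there one
when the state has only polynomially many qubits, but the measurements are
unknown? The theorem of \citet{ACHKN} does not answer the last question,
because their learner is given a description of each measurement.

\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Theorem~1 of \citet{ACHKN} states the following. Let $\rho$ be an unknown
$n$-qubit state. Suppose that two-outcome measurements $E_t$ are revealed one
at a time, each followed by a number within $\varepsilon/3$ of
$\trace(E_t\rho)$. Then a learner can predict $\trace(E_t\rho)$ to within
$\varepsilon$ in all but $O(n/\varepsilon^2)$ rounds.

A classical behaviour is given by a distribution on tables of $kmq$ bits, that
is, by a diagonal state of $kmq$ qubits. A test corresponds to a known
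diagonal measurement on this state. An arbitrary behaviour is given by a
distribution on tables of $kqm^k$ bits: for each $v\in[m]^k$, list an
independent sample from $p(\cdot\,|\,v)$. The cited theorem applies in both
cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose the stored string $f$ uniformly at random. The bit $f_t$ is independent
of the prediction in round $t$, and no prediction is within $\varepsilon$ of
both $0$ and $1$. So each round is a mistake with probability at least $1/2$,
and some $f$ causes at least $N/2$ mistakes in expectation.

For the regret bound, present each test $r:=\lfloor T/N\rfloor\ge T/(2N)$
times, with independent uniform bits as feedback. The learner's expected loss
is $r/2$ per test. The best choice of $f$ has loss $r/2-|Y|/2$ on a test,
where $Y$ is a sum of $r$ independent signs. Khintchine's inequality gives
$\mathbb{E}|Y|\ge\sqrt{r/2}$. Fill any remaining rounds with the test $E=0$
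and feedback $0$. The expected regret is at least
$N\sqrt{r/8}\ge\sqrt{NT}/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:states}}
\label{app:states}

Write each counting tree as a combination of admissible trees. Only finitely
many trees occur. Assign each of them to a device $i$ for which it is
$\pi_i$-local. Let $K$ be a positive common denominator of all the
coefficients.

Let $R$ be the dual space of $\V$, and define $z(x)\in R$ by $z(x)(a):=a(x)$.

\paragraph{A group action for each tree.}
Let $\T$ be assigned to device $i$, and let $U$ be its vertex set. For
$u\in U$ and $r\in R$, put
\[
P_u:=\pi_i(M_u),\qquad \theta_u(r):=(-1)^{r(\one_{S_u})}.
\]
For $v\in[m]$ and $\rho\in R$, define a map $G_{v,\rho}$ on the finite set
$\Omega_\T:=R\times(\Z/4K\Z)^U$ by $G_{v,\rho}(r,h):=(r+\rho,h')$, where
\begin{equation}
\label{eq:action}
h'_u:=h_u+\one_{P_u}(v)\,\bigl(\theta_u(r+\rho)-\theta_u(r)\bigr)
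\prod_{u'\text{ child of }u}h_{u'} .
\end{equation}
Fix $v$. If $v\in P_u$, then by (E) we have $v\notin P_{u'}$ for every child
$u'$ of $u$. Hence no map $G_{v,\rho}$ changes the product in
\eqref{eq:action}. The differences of $\theta_u$ telescope, and therefore
\[
G_{v,\rho'}\circ G_{v,\rho}=G_{v,\rho+\rho'},\qquad G_{v,0}=\mathrm{id}.
\]
So $\rho\mapsto G_{v,\rho}$ is a homomorphism from $R$ to the group of
permutations of $\Omega_\T$.

Given a word $w=(x^1,\dots,x^T)$, start at $(0,0)$ and apply the maps
$G_{\pi_i(x^t),z(x^t)}$ for $t=1,\dots,T$. After $t$ steps,
$r=z(x^1)+\dots+z(x^t)$, so $\theta_u(r)=\chi_{S_u}(t)$. The difference in
\eqref{eq:action} at step $t$ is thus $\delta_{S_u}(t)$. It is nonzero only if
$x^t\in S_u$, and in that case (V) shows that $\pi_i(x^t)\in P_u$ if and only
if $x^t\in M_u$. Hence \eqref{eq:action} carries out the recursion
\eqref{eq:rec}. At the end, the root register holds $\val_\T(w)\bmod4K$.

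\paragraph{A character for each function.}
Let $Q_i$ be the product of the permutation groups of the sets $\Omega_\T$,
over all trees $\T$ assigned to device $i$. The actions above combine into
homomorphisms $\alpha_{i,v}:R\to Q_i$. Put
\[
g_x:=\bigl(\alpha_{i,\pi_i(x)}(z(x))\bigr)_{i=1}^k\in Q_1\times\dots\times Q_k,
\]
and let $H$ be the finite group generated by these elements. Note that
$g_x^2=1$.

Suppose that $g_{x^T}\cdots g_{x^1}=1$. Then every register returns to $0$, so
$\val_\T(w)\equiv0\pmod{4K}$ for every tree $\T$ that we assigned. For each
$x$, the number $K\val_{\Cnt_x}(w)$ is an integer combination of these values.
Therefore $\val_{\Cnt_x}(w)\equiv0\pmod4$. By \eqref{eq:count}, the letter $x$
occurs an even number of times in $w$.

It follows that, for every $f:X\to\F_2$, the assignment
$g_x\mapsto(-1)^{f(x)}$ respects all relations among the generators. It thus
extends to a homomorphism $\phi_f:H\to\{\pm1\}$.

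\paragraph{The states and the measurements.}
Device $i$ holds the Hilbert space with orthonormal basis
$\{|g\rangle:g\in Q_i\}$. Let $\lambda_i$ be the unitary representation of
$Q_i$ on this space by left multiplication. For $v\in[m]$ and $a\in\V$, let
\[
\Pi_{i,v}^a:=\frac1{|R|}\sum_{\rho\in R}(-1)^{\rho(a)}\,
\lambda_i(\alpha_{i,v}(\rho)).
\]
These are the projections onto the joint eigenspaces of a unitary
representation of the abelian group $R$. For fixed $i$ and $v$ they form a
projective measurement, and
\begin{equation}
\label{eq:spectral}
\lambda_i(\alpha_{i,v}(z(x)))=\sum_{a\in\V}(-1)^{a(x)}\,\Pi_{i,v}^a .
\end{equation}
The state is
\[
\psi_f:=\frac1{\sqrt{|H|}}\sum_{g=(g_1,\dots,g_k)\in H}\phi_f(g)\,
|g_1\rangle\otimes\dots\otimes|g_k\rangle .
\]
It is an eigenvector of left multiplication by $g_x$, with eigenvalue
$\phi_f(g_x)=(-1)^{f(x)}$. By \eqref{eq:spectral}, left multiplication by
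$g_x$ is the operator
\[
\sum_{a_1,\dots,a_k\in\V}(-1)^{a_1(x)+\dots+a_k(x)}\,
\Pi_{1,\pi_1(x)}^{a_1}\otimes\dots\otimes\Pi_{k,\pi_k(x)}^{a_k}.
\]
So every tuple of outcomes with positive probability satisfies
$\sum_ia_i(x)=f(x)$. Finally, encode the outcomes by their coordinates in a
basis of $\V$, and let the test for $x$ accept when $\sum_ia_i(x)=1$. \qed

\section{Proof of Lemma~\ref{lem:shrink}}
\label{app:shrink}

The definition of $\pi_\tau$ shows that
\begin{equation}
\label{eq:kernel}
\pi_\tau(x)=\pi_\tau(x')\iff
\pi(x)-\pi(x')=\xi\,(1,\tau,\tau^2)\ \text{ for some column }\xi\in\F^c .
\end{equation}

\paragraph{Step 1: simplifying the marked sets.}
Call a tree \emph{simple} if it has the shape and supports of $\T$, and there
are matrices $\Lambda_u\in\F^{4\times c}$ and $\eta_u\in\F^{4\times3}$ such
that
\begin{enumerate}
\item[(1)] its marked sets are $\{x\in S_u:\Lambda_u\pi(x)=\eta_u\}$;
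\item[(2)] all the $\Lambda_u$ have the same first row $\lambda$; and
\item[(3)] for every edge $uu'$, the first rows of $\eta_u$ and $\eta_{u'}$
are different.
\end{enumerate}
We show that $\T$ is a combination of simple trees.

Let $P_u:=\pi(M_u)$. By (V), $M_u=S_u\cap\pi^{-1}(P_u)$. For a tuple
$Y=(Y_u)_u$ of matrices in $\F^{c\times3}$, put
$\kappa(Y):=\prod_u\one_{P_u}(Y_u)$. For a row vector $\lambda\in\F^c$, let
$I_\lambda(Y):=1$ if $\lambda Y_u\ne\lambda Y_{u'}$ for every edge $uu'$, and
$I_\lambda(Y):=0$ otherwise.

Suppose that $\kappa(Y)\ne0$. By (E), $Y_u\ne Y_{u'}$ for every edge. Each
edge then rules out at most a $1/|\F|$ fraction of the vectors $\lambda$.
There are fewer than $|\F|$ edges, so $\sum_\lambda I_\lambda(Y)>0$. We can
therefore write
\[
\kappa=\tilde\kappa\cdot\sum_\lambda I_\lambda
\]
for a rational-valued function $\tilde\kappa$, which we take to be $0$
wherever $\kappa$ is.

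Expand $\tilde\kappa$ in the $\pm1$-valued characters of the additive group of
tuples $Y$. The coefficients are rational, and each character is a product
$\prod_u\omega_u(Y_u)$. Every character of $\F^{c\times3}$ has the form
\[
\omega_u(Y_u)=(-1)^{\operatorname{tr}(\trace(\Xi_uY_u))}
\]
for some $\Xi_u\in\F^{3\times c}$, where $\trace$ is the matrix trace and
$\operatorname{tr}:\F\to\F_2$ is the field trace.

Thus $\kappa$ is a rational linear combination of functions
$I_\lambda\prod_u\omega_u$. For one such function, let $\Lambda_u$ consist of
the row $\lambda$ followed by the rows of $\Xi_u$. The function depends only
on the matrices $\Lambda_uY_u$, and it vanishes unless their first rows differ
along every edge. So it is a signed sum of the indicators of events
``$\Lambda_uY_u=\eta_u$ for all $u$'', with $(\eta_u)_u$ satisfying (3). Now
substitute $Y_u=\pi(x_u)$ and apply Lemma~\ref{lem:rules}(a).

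\paragraph{Step 2: cutting.}
Fix a simple tree. From now on $M_u$ denotes its marked sets. For $\tau\in\F$,
let
\[
W_\tau:=\{\xi\,(1,\tau,\tau^2):\xi\in\F^4\}\subseteq\F^{4\times3}.
\]
By the Vandermonde determinant,
\begin{equation}
\label{eq:indep}
\text{the sum of any two or three distinct spaces $W_\tau$ is direct.}
\end{equation}
Define
\[
\Delta_u(x):=\Lambda_u\pi(x)-\eta_u,\qquad
C_{u,\tau}:=\{x\in S_u:\Delta_u(x)\in W_\tau\setminus\{0\}\},\qquad
C_u:=\bigcup_{\tau\in\F}C_{u,\tau}.
\]
Then $M_u=\{x\in S_u:\Delta_u(x)=0\}$. The sets $C_{u,\tau}$ are disjoint from
$M_u$ and, by \eqref{eq:indep}, from each other.

At each vertex $u$ of the simple tree in turn, cut $C_u$ out of the support
using Lemma~\ref{lem:rules}(b). Whenever a new leaf appears, use linearity to
split its marked set $C_u$ into the sets $C_{u,\tau}$. This writes the value
of the simple tree as a sum of values of trees of the following form.
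\begin{itemize}
\item Each old vertex $u$ has marked set $M_u$ and support
$S_u\setminus C_u$.
\item Each old vertex $u$ has at most one new child. This child is a leaf with
support $C_u$ and marked set $C_{u,\tau_u}$, for some $\tau_u\in\F$.
\end{itemize}
Such a tree has at most $2d$ vertices. The indicator of each support is
$\one_{S_u}$ times a function of $\Lambda_u\pi(x)$. The matrix
$\Lambda_u\pi(x)$ consists of $12b$ bits, each of which is $\F_2$-linear in
$x$. So the degree is at most $D+12b$.

\paragraph{Step 3: choosing a view.}
Fix one of the trees from Step 2, and let $\sigma\in\F$. By \eqref{eq:kernel},
for every old vertex $u$,
\begin{equation}
\label{eq:confuse}
\pi_\sigma(x)=\pi_\sigma(x')\quad\Longrightarrow\quad
\Delta_u(x)-\Delta_u(x')\in W_\sigma .
\end{equation}
We check the conditions for $\pi_\sigma$-locality. In each of the four cases,
$x$ and $x'$ denote points with $\pi_\sigma(x)=\pi_\sigma(x')$.

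\emph{Condition (V) at an old vertex $u$.} Let $x\in M_u$ and
$x'\in S_u\setminus C_u$. By \eqref{eq:confuse}, $\Delta_u(x')\in W_\sigma$.
Since $x'\notin C_{u,\sigma}$, we get $\Delta_u(x')=0$, that is, $x'\in M_u$.
So the condition holds for every $\sigma$.

\emph{Condition (V) at the new child of $u$.} Let $x\in C_{u,\tau_u}$ and
$x'\in C_{u,\tau}$, where $\tau\ne\tau_u$. By \eqref{eq:confuse}, a nonzero
element of $W_{\tau_u}$ and a nonzero element of $W_\tau$ differ by an element
of $W_\sigma$. This contradicts \eqref{eq:indep}, whether or not $\sigma$
belongs to $\{\tau_u,\tau\}$. So the condition holds for every $\sigma$.

\emph{Condition (E) between $u$ and its new child.} Let $x\in M_u$ and
$x'\in C_{u,\tau_u}$. Then $\Delta_u(x')$ is a nonzero element of
$W_{\tau_u}\cap W_\sigma$. So the condition can fail only for
$\sigma=\tau_u$.

\emph{Condition (E) at an old edge $uu'$.} Let $x\in M_u$ and $x'\in M_{u'}$.
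By (1) and (2), the vector $\lambda(\pi(x)-\pi(x'))$ is the first row of
$\eta_u-\eta_{u'}$. It does not depend on $x$ or $x'$, and it is nonzero by
(3). By \eqref{eq:kernel}, it is a multiple of $(1,\sigma,\sigma^2)$. So the
condition can fail for at most one $\sigma$.

The tree has at most $2d-1<|\F|$ edges, and each rules out at most one
$\sigma$. Hence it is $\pi_\sigma$-local for some $\sigma\in\F$. \qed

\section{Proof of Lemma~\ref{lem:path}}
\label{app:path}

We consider paths rooted at one end, in which every $\one_{S_u}$ is a function
of $(\beta_1,\dots,\beta_k)$. For a nonempty set $I\subseteq[k]$, call such a
path \emph{$I$-ready} if
\begin{itemize}
\item for every $i\in I$, the view $\beta_i$ satisfies (E) at all edges, and
(V) at all vertices except possibly the last; and
\item the last vertex $u$ has marked set
$M_u=\{x\in S_u:\beta_i(x)=e_i\text{ for all }i\in I\}$, for some
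$e\in\{0,1\}^I$.
\end{itemize}
The tree in the lemma is $[k]$-ready. We prove by induction on $|I|$ that
every $I$-ready path is a combination of paths of the required kind. If
$I=\{i\}$, then (V) also holds at the last vertex, so the path is
$\beta_i$-local.

Let $|I|\ge2$. Let $C$ be the set of $x\in S_u$ for which
$(\beta_i(x))_{i\in I}$ is neither $e$ nor the bitwise complement of $e$. Cut
$C$ out of the support of the last vertex $u$, obtaining trees $\T'$ and
$\T''$ as in Lemma~\ref{lem:rules}(b). For $i\in I$, the view $\beta_i$ equals
$e_i$ on $M_u$, and equals $1-e_i$ on the rest of $S_u\setminus C$. So (V) now
holds at $u$ for every $i\in I$. In particular, $\T'$ is $\beta_i$-local for
every $i\in I$.

It remains to treat $\T''$. For nonempty $J\subseteq I$, let
\[
C_J:=\{x\in C:\beta_j(x)=1-e_j\text{ for all }j\in J\}.
\]
Every point of $C$ lies in some $C_{\{j\}}$, and $C_I$ is empty. By inclusion
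and exclusion,
\[
\one_C=\sum_{\emptyset\ne J\subsetneq I}(-1)^{|J|+1}\,\one_{C_J}.
\]
By linearity, $\T''$ is a combination of the paths in which the new leaf has
support $C$ and marked set $C_J$, for $\emptyset\ne J\subsetneq I$. For
$j\in J$, the view $\beta_j$ separates $M_u$ from $C_J$. So each of these
paths is $J$-ready, and the induction hypothesis applies. \qed

\section{Proof of Corollary~\ref{cor:patterns}}
\label{app:patterns}

We take it that every device sees its own setting. Suppose that every nonempty
set $B$ of devices has a member that sees all the settings in $B$. By
repeatedly removing such a member and placing it last among the remaining
devices, we find that the pattern is ordered. So for a non-ordered pattern
there is a set $B$, with $|B|\ge2$, in which every member misses the setting
of some other member.

Fix a set $B$ of $j\ge2$ devices. Consider the $m^j$ tests constructed in the
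proof of Theorem~\ref{thm:few}(i), with $m=2^c$ and $q=(c+1)^j$. Given
$f_B:[m]^B\to\F_2$, say that the devices in $B$ \emph{win} on settings $x$ if
$\sum_{i\in B}a_i(x)=f_B(x)$. There are at most $(j\,2^{qm^{j-1}})^j$
deterministic strategies for $B$ in which every member misses a setting. For a
uniformly random $f_B$, Hoeffding's inequality shows that a fixed strategy
wins on more than two thirds of the settings with probability at most
$\exp(-m^j/18)$. We have $q/m\to0$ as $c\to\infty$. So if $c$ is large enough
in terms of $k$, the union bound provides, for every $B$, a function $f_B$ for
which no such strategy wins on more than two thirds of the settings.

Let the $k$ devices share the tensor product of the states $\psi_{f_B}$ over
all $B$. Each device measures all its parts using its single setting, and
concatenates the outcomes. This quantum behaviour wins for all $B$ with
certainty.

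Now consider a deterministic strategy with a non-ordered pattern, and choose
$B$ as in the first paragraph. Once the settings outside $B$ are fixed, the
strategy restricted to $B$ is one of those counted above. So on uniformly
random settings, the probability that it wins for all sets is at most $2/3$.
The same bound holds for any mixture of such strategies. This proves the first
assertion.

Finally, an ordered pattern reproduces any no-signalling behaviour. List the
devices in the given order. The distribution of $a_i$ conditioned on
$a_1,\dots,a_{i-1}$ depends only on $v_1,\dots,v_i$. Device $i$ sees these
settings, so it can recompute $a_1,\dots,a_{i-1}$ from the shared randomness
and then sample $a_i$. Since quantum behaviours are no-signalling, the second
assertion follows. \qed

\end{document}
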